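# Multivariate density estimation for stationary time series: The critical growth of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_t\}$ be a stationary process with values in $[0,1)$ whose joint densities $f_d(x_1,\dots,x_d)$ satisfy a Besov condition in each variable, uniformly in $d$. We determine how fast $d=d_n$ may grow if one estimator, based on $n$ consecutive observations, is to be $L_1$-consistent for $f_d$ under every process in a given class. For absolutely regular processes this is possible if and only if $d_n=O(\log n)$. For strongly mixing processes it is possible if and only if $d_n=o(\log n)$. For strongly mixing processes whose two-sided information rate is at most $R>0$, the critical dimension is $(\log n)/R$ to first order. The positive results require no rate of mixing, and geometric rates do not move the thresholds. Convergence is almost sure under absolute regularity, and also when $\sum_k\alpha(k)/k<\infty$.

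*Keywords:* Probability density estimation; Growing dimension; Besov spaces; Strongly mixing processes; Absolute regularity; Mutual information

*AMS classification:* primary 62G07; secondary 60G10, 94A17

## 1. Introduction

The law of a stationary process is described by the densities $f_d$ of $d$ consecutive observations, $d\ge1$. Masry (1997) showed that, for each fixed $d$, a linear wavelet estimator recovers a Besov density $f_d$ from one strongly mixing realization at the optimal uniform rate, almost surely. The mixing exponent he requires increases with $d$, as it does in the more recent work of Ammous et al. (2023). Results for fixed $d$ leave open how much of the law of the process a realization of length $n$ reveals. To answer this one must let $d$ grow with $n$. We use the $L_1$ error, which controls the probabilities of all events in a window of length $d$.

The closest earlier results concern finite alphabets. Ornstein and Weiss (1990) studied the empirical distribution of $d$-blocks in the $\bar d$ distance. Marton and Shields (1994) proved that, for an absolutely regular (weak Bernoulli) process with entropy rate $h$, this distribution is strongly consistent in total variation when $d\le(\log n)/(h+\varepsilon)$. It fails beyond $(\log n)/(h-\varepsilon)$, because most typical blocks have not yet appeared. For real-valued absolutely regular processes, McDonald et al. (2015) used histograms whose dimension grows like $\log n/\log\log n$. These results describe particular estimators, and do not identify the limit for all estimators.

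We find that limit for processes with values in $[0,1)$ whose densities have some positive Besov smoothness in each variable, uniformly in $d$. It is governed by the *two-sided information rate*

$$\mathcal I=\lim_{\ell\to\infty}\frac1\ell\, I\big(X_1,\dots,X_\ell\,;\,X_t,\ t\notin\{1,\dots,\ell\}\big),$$

where $I$ denotes mutual information. Under strong mixing, with no rate, dimension $c\log n$ can be reached whenever $c\,\mathcal I<1$. On the class $\mathcal I\le R$ no estimator improves the constant $1/R$, even under geometric mixing. Absolute regularity forces $\mathcal I=0$. In that case every constant $c$ can be reached, and no larger order of growth can. In particular, for the processes of Marton and Shields, a different estimator passes the bound $(\log n)/h$ by an arbitrary factor. Throughout, consistency means convergence for each fixed process, and no uniformity over a class is asserted.

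The positive result has two parts. We first show that $\sqrt{f_d}$ lies close to a linear space of dimension about $e^{d\mathcal I}$, taken from a countable list that does not depend on the process. Wavelet expansion of the root density goes back at least to Pinheiro and Vidakovic (1997). Our spaces are modelled on the typical subspaces of quantum data compression (Schumacher, 1995; Jozsa et al., 1998). We then prove a law of large numbers, uniform over $\exp(n^{1-\varepsilon})$ events, under strong mixing with no rate. It combines an iterative refinement like that of Trevisan et al. (2009) with a choice of scale like that in the entropy decrement argument of Tao (2016). The minimum distance method of Yatracos (1985) joins the two parts.

Section 2 collects the facts that we need. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Wavelets, Besov smoothness and mixing

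The Haar basis of $L_2[0,1)$ consists of the constant function, which has level $0$, and of $2^{j-1}$ wavelets of level $j$ for each $j\ge1$. Levels $0,\dots,j$ span the functions that are constant on dyadic intervals of length $2^{-j}$. For a function on $[0,1)^d$, let $E_{i,j}$ denote averaging over these intervals in the variable $x_i$.

We consider densities $f$ on $[0,1)^d$ such that, for some $0<s\le1$ and $M>0$,

$$\int_{\{x_i<1-\tau\}}|f(x+\tau e_i)-f(x)|\,dx\le M\tau^s,\qquad 0<\tau<1,\quad 1\le i\le d. \tag{2.1}$$

For $s<1$ this bounds the seminorm of the Besov space $B_{s1\infty}$ in each variable. For $s=1$ it bounds the variation. The property passes to marginals of $f$. Comparing pairs of points in the same dyadic interval, and using $(\sqrt a-\sqrt b)^2\le|a-b|$, we obtain

$$\|f-E_{i,j}f\|_1\le2M2^{-js},\qquad \|\sqrt f-E_{i,j}\sqrt f\|_2^2\le M2^{-js}. \tag{2.2}$$

For $0<\gamma\le1/4$, let $\mathcal H_{d,\gamma}$ be the span of the tensor products of $d$ Haar functions whose levels sum to at most $\gamma d$. This is a hyperbolic wavelet space (DeVore et al., 1998), and

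$$\dim\mathcal H_{d,\gamma}\le\gamma^{-\gamma d}\Big(1+\sum_{j\ge1}2^{j-1}\gamma^j\Big)^d\le\exp\{d(\gamma\log(1/\gamma)+2\gamma)\}. \tag{2.3}$$

Let $\{X_t,\ t\in\mathbb Z\}$ be stationary. Its strong mixing coefficient is

$$\alpha(k)=\sup\{|P(AB)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\}.$$

The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. The process is strongly mixing if $\alpha(k)\to0$, and absolutely regular if $\beta(k)\to0$.

We use the following inequality of Dehling and Philipp (1982). If $U$ and $V$ take values in the unit ball of a separable Hilbert space and are measurable with respect to the first and second $\sigma$-algebras above, respectively, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(k). \tag{2.4}$$

We write $H$ for Shannon entropy and use natural logarithms. For $W\subset\mathbb Z$ we put $X_W=(X_t)_{t\in W}$, and $f_W$ denotes its density when $W$ is finite.

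## 3. Density estimation in growing dimension

Let $\{X_t\}$ be stationary with values in $[0,1)$, and put $\mathbf X_t=(X_{t+1},\dots,X_{t+d})$.

**Condition 1.** The process is strongly mixing.

**Condition 2.** For each $d$ the vector $\mathbf X_0$ has a density $f_d$. There are $s$ and $M$, not depending on $d$, for which every $f_d$ satisfies (2.1).

For example, both conditions hold for an arbitrary stationary strongly mixing signal observed modulo one in additive i.i.d. noise, if the noise is independent of the signal and has a density of bounded variation on $[0,1)$. Mixing coefficients, mutual information and $L_1$ errors are unchanged by a smooth increasing change of scale. The results therefore also apply to a real-valued series that satisfies Condition 2 after a known change of this kind.

Define

$$I_\ell=I\big(X_{\{1,\dots,\ell\}};X_{\mathbb Z\setminus\{1,\dots,\ell\}}\big),\qquad J_\ell=I\big(X_{\{1,\dots,\ell\}};(X_t)_{t\le0}\big).$$

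**Lemma 1.** *Under Condition 2 the following hold.*

(i) *The limit $\mathcal I=\lim I_\ell/\ell$ exists, and $\mathcal I\le I_1\le M/s$.*

(ii) *$J_\ell=o(\ell)$.*

(iii) *If the process is absolutely regular, then $\mathcal I=0$.*

The two-sided information controls the approximation error.

**Lemma 2.** *There are finite-dimensional spaces $V_{\nu,d}\subset L_2([0,1)^d)$, $\nu,d\ge1$, not depending on the process, with the following property. For every process satisfying Conditions 1 and 2 and every $\varepsilon>0$, there is a $\nu$ such that, for all large $d$,*

$$\dim V_{\nu,d}\le e^{d(\mathcal I+\varepsilon)},\qquad \operatorname{dist}(\sqrt{f_d},V_{\nu,d})\le\varepsilon .$$

The one-sided information controls the stochastic error. Let $P$ be the law of $\mathbf X_0$, and let $P_N$ be the empirical measure of $\mathbf X_0,\dots,\mathbf X_{N-1}$.

**Lemma 3.** *Let Conditions 1 and 2 hold, let $N$ run through the powers of $3$, and let $d=d_N=O(\log N)$. Fix $0<\varepsilon<1$. Let $\mathcal A_N$ be a nonrandom, nonempty family of Borel subsets of $[0,1)^d$ with $\log|\mathcal A_N|\le N^{1-\varepsilon}$ for large $N$. Then*

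$$\max_{A\in\mathcal A_N}|P_N(A)-P(A)|\to0$$

*in the mean. The convergence is almost sure if*

$$\sum_{k\ge1}\alpha(k)/k<\infty\quad\text{or}\quad\beta(k)\to0. \tag{3.1}$$

We now define the estimator from $X_1,\dots,X_n$. Fix $0<\vartheta<1$, and let $N$ be the largest power of $3$ not exceeding $n/2$. For $d\le N$, let $V$ be the sum of the following spaces:

- those $V_{\nu,d}$ with $\nu\le\log N$ and $\dim V_{\nu,d}\le N^\vartheta$;
- the step functions on dyadic cubes of side $2^{-j}$, where $j$ is the largest integer with $2^{jd}\le N^\vartheta$.

Choose a $(1/N)$-net of the unit sphere of $V$ with at most $(3N)^{\dim V}$ points. The squares of these points form a finite set $\mathcal F_{N,d}$ of densities. Put $\mathcal A_{N,d}=\{\{g>g'\}:g,g'\in\mathcal F_{N,d}\}$ and

$$\hat f_{n,d}=\mathop{\rm argmin}_{g\in\mathcal F_{N,d}}\ \max_{A\in\mathcal A_{N,d}}\Big|\int_Ag-P_N(A)\Big|. \tag{3.2}$$

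Here and below, ties are broken by a fixed ordering. For $d>N$ set $\hat f_{n,d}=1$. The estimator uses no knowledge of $s$, $M$, $\mathcal I$ or the mixing coefficients.

**Theorem 1.** *Let Conditions 1 and 2 hold. For every $c>0$ with $c\,\mathcal I<\vartheta$,*

$$\max_{1\le d\le c\log n}\|\hat f_{n,d}-f_d\|_1\to0$$

*in the mean, and almost surely under (3.1). If the process is absolutely regular, the convergence is almost sure for every $c>0$.*

Since $\vartheta$ may be taken arbitrarily close to one, the next result shows that Theorem 1 is sharp.

**Theorem 2.** *Let $d_n$ be positive integers. Let $\tilde f_n$ be any estimators based on $X_1,\dots,X_n$ whose values are probability densities on $[0,1)^{d_n}$.*

(i) *Suppose that $R>0$ and $\limsup d_n/\log n>1/R$. Then there is a stationary process satisfying Condition 2 with $s=1$, with $\mathcal I\le R$ and geometrically decaying $\alpha(k)$, such that*

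$$\limsup_{n\to\infty}E\|\tilde f_n-f_{d_n}\|_1=2. \tag{3.3}$$

(ii) *Suppose that $\limsup d_n/\log n=\infty$. Then (3.3) holds for a stationary process satisfying Condition 2 with $s=1$ and having geometrically decaying $\beta(k)$.*

Call $\{d_n\}$ *attainable* for a class of processes if some sequence of density estimators satisfies $E\|\tilde f_n-f_{d_n}\|_1\to0$ for every process in the class. Lemma 1 and Theorems 1 and 2 give the following.

**Corollary 1.** *Consider stationary processes with values in $[0,1)$ that satisfy Condition 2.*

(a) *For the absolutely regular ones, $\{d_n\}$ is attainable if and only if $d_n=O(\log n)$.*

(b) *For the strongly mixing ones, $\{d_n\}$ is attainable if and only if $d_n=o(\log n)$.*

(c) *For the strongly mixing ones with $\mathcal I\le R$, where $R>0$, $\{d_n\}$ is attainable if $\limsup d_n/\log n<1/R$. It is not attainable if $\limsup d_n/\log n>1/R$.*

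*Each statement remains true if the relevant mixing coefficient is required to decay geometrically.*

We do not decide the case of equality in (c), and we make no claim that (3.2) can be computed efficiently.

**Remark 1.** Linear wavelet estimators do not in general reach $d\ge c\log n$ for any $c>0$, even with independent data. Let the $X_t$ be i.i.d. with a bounded density $f_1$. Use tensor products of a bounded, compactly supported scale function at a level $m\ge0$, which may depend on the data. The estimate is supported on $n$ cubes of side $L2^{-m}$, where $L$ is a constant. Their union has probability at most $n(L\|f_1\|_\infty2^{-m})^d$, which tends to zero uniformly in $m>m_0$ for some fixed $m_0$. For $m\le m_0$, the first marginal of the estimate lies in one of finitely many finite-dimensional spaces. The $L_1$ error is therefore bounded away from zero unless $f_1$ belongs to one of them.

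**Remark 2.** Let $\{Y_t\}$ be stationary and strongly mixing, with values in $\{0,\dots,Q-1\}$ and entropy rate $h$. Add independent uniform variables $U_t$ and put $X_t=(Y_t+U_t)/Q$. Condition 2 holds with $s=1$ and $M=2Q$, the mixing coefficients are unchanged, and

$$\mathcal I=h-\lim_{\ell\to\infty}\ell^{-1}H\big(Y_1,\dots,Y_\ell\mid Y_t,\ t\notin\{1,\dots,\ell\}\big)\le h.$$

The subtracted limit is an inner entropy in the sense of Föllmer and Snell (1977). For every weak Bernoulli process, Theorem 1 thus gives strongly consistent estimates of the law of $\lfloor c\log n\rfloor$ consecutive symbols for all $c$. The empirical distribution requires $ch\le1$.

**Remark 3.** Parts (a) and (b) of Corollary 1 show that arbitrarily slow absolute regularity permits longer windows than geometric strong mixing does. Under strong mixing, the distant past and the distant future can jointly reveal much about a block even though neither does so alone. Examples of this phenomenon were given by Bradley (1986) and Burton et al. (1996). Part (c) measures its statistical cost.

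## 4. Derivations

**Proof of Lemma 1.** Let $D_{t,j}$ be the $j$th binary digit of $X_t$. For a finite set $W$ not containing $t$, let $p$ be the conditional probability that $D_{t,j}=1$ given $X_W$ and $D_{t,1},\dots,D_{t,j-1}$. By (2.1) with $\tau=2^{-j}$, we have $E|2p-1|\le M2^{-js}$. A coin with success probability $p$ has entropy at least $(1-|2p-1|)\log2$. Letting $W$ increase gives

$$H\big(D_{t,j}\mid D_{t,1},\dots,D_{t,j-1},\,X_{\mathbb Z\setminus\{t\}}\big)\ge(1-M2^{-js})\log2 .$$

Let $B$ be finite, let $F$ be disjoint from $B$, and let $A$ consist of the first $m$ digits of the variables in $X_B$. Add the other digits one at a time, in order of increasing $j$. The chain rule and the inequality $2^s-1\ge s\log2$ yield

$$I(X_B;X_F)\le I(A;X_F)+|B|\,(M/s)2^{-ms}. \tag{4.1}$$

Taking $m=0$ shows that $I_1\le M/s$. The chain rule also gives $I_{\ell+\ell'}\le I_\ell+I_{\ell'}$, and (i) follows.

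By stationarity,

$$J_\ell=\sum_{i=0}^{\ell-1}\big[I(X_0;(X_t)_{t<0})-I(X_0;X_{-i},\dots,X_{-1})\big].$$

All the informations here are at most $I_1$, and the summand tends to zero as $i\to\infty$. This proves (ii).

For (iii), take $B=\{g+1,\dots,\ell-g\}$ and $F=\mathbb Z\setminus\{1,\dots,\ell\}$. Then $I_\ell\le I(X_B;X_F)+2gI_1$. The joint law of $X_B$ and $X_F$ is within $3\beta(g)$ of the product law in total variation. By Fano's inequality, two laws on at most $2^{m\ell}$ points at total variation distance $\tau$ have entropies differing by at most $(\tau m\ell+1)\log2$. Hence $I(A;X_F)\le3\beta(g)m\ell+1$, and (4.1) gives

$$\mathcal I\le3\beta(g)m+(M/s)2^{-ms}.$$

Let $g\to\infty$ and then $m\to\infty$. □

**Proof of Lemma 2.** We construct an operator $S$ that nearly fixes $\psi=\sqrt{f_d}$ and bound its Hilbert–Schmidt norm. One finite list of integers and rational numbers will specify $S$ for all $d$.

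*Step 1: Choice of parameters.* Fix a rational $\eta>0$. Choose $\ell$ with $I_\ell/\ell\le\mathcal I+\eta$, and a rational $\gamma\in(0,1/4]$ with $\gamma\log(1/\gamma)+2\gamma\le\eta$. For an integer $m$, choose a rational $\delta$ between $10\ell M2^{-ms}$ and $11\ell M2^{-ms}$, and put $q_0=\delta2^{-m\ell}/5$. We take $m$ so large that

$$\delta<\tfrac14,\qquad H(2\delta,1-2\delta)+2\delta\log(1/q_0)\le\eta,\qquad \frac{M2^{-ms}}{\gamma(1-2^{-s})}\le\eta^2. \tag{4.2}$$

Write $x_t=2^{-m}(a_t+u_t)$, with *label* $a_t\in\{0,\dots,2^m-1\}$ and $u_t\in[0,1)$. From now on densities refer to counting measure in the labels and Lebesgue measure in $u$. This changes the $L_2$ spaces only by a fixed isometry.

Partition $\mathbb Z$ into blocks $B_b=\{(b-1)\ell+1,\dots,b\ell\}$. Let $A$ be the vector of labels in a block $B$, and let $\pi$ be its conditional law given $X_{\mathbb Z\setminus B}$. For an integer $r\ge2$, the *neighbourhood* of $B_b$ is the union of the blocks $B_{b'}$ with $0<|b'-b|<r$. Denote the coordinates in it by $y_b$.

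By martingale convergence, we can choose $r$ and a rational-valued probability kernel $q'(\cdot\mid y)$, depending on finitely many digits of $y$, with $E\|\pi-q'\|_1\le\delta/5$. Mixing $q'$ with the uniform law, with weight $\delta/5$ on the latter, gives a kernel $q$ such that

$$q\ge q_0,\qquad E\|\pi-q\|_1\le3\delta/5. \tag{4.3}$$

Let $W$ be a finite set containing $B$ and its neighbourhood. Write $f_W=f_W(a,z)$, where $a$ is the label vector of $B$ and $z$ contains all remaining variables. Then

$$\Big\|f_W(a,z)-q(a\mid y)\sum_{a'}f_W(a',z)\Big\|_1\le\delta. \tag{4.4}$$

Indeed, by (2.2), averaging $f_W$ over $u_t$, $t\in B$, changes it by at most $\delta/5$ in $L_1$. This changes the left side of (4.4) by at most $2\delta/5$. For the averaged density, the left side equals $E\|P(A\in\cdot\mid X_{W\setminus B})-q\|_1$. This is at most $3\delta/5$ by (4.3) and Jensen's inequality.

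*Step 2: Local projections.* Define an orthogonal projection acting on the labels of $B_b$ by

$$(K_bv)(a,z)=\sqrt{q(a\mid y_b)}\sum_{a'}\sqrt{q(a'\mid y_b)}\,v(a',z).$$

Its range contains the square root of the second density in (4.4). Therefore

$$F(W):=\langle\sqrt{f_W},K_b\sqrt{f_W}\rangle\ge1-\delta .$$

Moreover,

$$F(W)=\sum_{a,a'}\int\sqrt{q(a\mid y_b)q(a'\mid y_b)}\,\sqrt{f_W(a,z)f_W(a',z)}\,dz .$$

The Cauchy–Schwarz inequality in the added variables shows that $F(W)$ cannot increase when $W$ is enlarged. Put $F_*=\inf_WF(W)\ge1-\delta$. By stationarity, $F_*$ does not depend on $b$.

If $|b-b'|\ge r$, then $K_b$ and $K_{b'}$ commute. Their product has the same form, with kernel $q\otimes q$, so $\langle\sqrt{f_W},K_bK_{b'}\sqrt{f_W}\rangle$ has the same monotonicity in $W$.

Let $k$ be the largest integer with $(rk+2r-2)\ell\le d$, and assume $k\ge1$. We use the $rk$ blocks with $r\le b<r+rk$. They and their neighbourhoods lie in $\{1,\dots,d\}$, and at most $3r\ell$ sites are unused. Divide these blocks into $r$ *layers* $L_1,\dots,L_r$ according to the residue of $b$ modulo $r$. Put $\bar K_i=k^{-1}\sum_{b\in L_i}K_b$. We claim that

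$$\|(\bar K_i-F_*)\psi\|_2\to0\qquad\text{as }d\to\infty. \tag{4.5}$$

Given $\zeta>0$, choose an interval $W_b$ around $B_b$ with $F(W_b)\le F_*+\zeta$, and use its translates for the other blocks. If $W_b$ and $W_{b'}$ are disjoint subsets of $\{1,\dots,d\}$, monotonicity gives

$$\langle\psi,K_bK_{b'}\psi\rangle\le(F_*+\zeta)^2+2\|f_{W_b\cup W_{b'}}-f_{W_b}\otimes f_{W_{b'}}\|_1^{1/2}.$$

The last norm tends to zero as $|b-b'|\to\infty$. To see this, use (2.2) to approximate both densities by their averages on a fixed dyadic grid, uniformly in $b,b'$, and apply strong mixing to each of its finitely many cells.

Only $O(k)$ of the $k^2$ pairs in a layer are within a fixed distance of each other or of an endpoint. Hence $\limsup\|\bar K_i\psi\|_2^2\le F_*^2$. Since $\langle\psi,\bar K_i\psi\rangle\ge F_*$, (4.5) follows.

Let $\Pi_i$ be the spectral projection of $\bar K_i$ for the interval $[1-2\delta,1]$. Every eigenvalue outside this interval is at distance at least $\delta$ from $F_*$. Thus (4.5) gives

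$$\|\psi-\Pi_i\psi\|_2\to0. \tag{4.6}$$

Since the projections in a layer commute,

$$\Pi_i=\sum_{C\subset L_i,\ |C|\le2\delta k}\ \prod_{b\in C}(1-K_b)\prod_{b\in L_i\setminus C}K_b .$$

Fix all variables except the labels in layer $i$, and write $a_{[b]}$ for the labels in $B_b$. Each matrix entry of $1-K_b$ has modulus at most $1$, and the corresponding entry of $K_b$ is at least $q_0$. There are at most $\exp\{kH(2\delta,1-2\delta)\}$ sets $C$. By (4.2),

$$|\Pi_i(a,a')|^2\le e^{2k\eta}\prod_{b\in L_i}q(a_{[b]}\mid y_b)\,q(a'_{[b]}\mid y_b). \tag{4.7}$$

*Step 3: Typical labels and fine scales.* Choose a positive rational probability vector $p$ and rational numbers $h_0,h_1$ such that

$$E[-\log p(A)]<h_0<H(A)+\eta,\qquad H(A\mid X_{\mathbb Z\setminus B})-\eta<h_1<H(A\mid X_{\mathbb Z\setminus B}).$$

Then $h_0-h_1\le I_\ell+2\eta$. Also $E[-\log q(A\mid y)]\ge H(A\mid X_{\mathbb Z\setminus B})>h_1$.

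Let $D_0$ and $D_i$, $1\le i\le r$, be multiplication by the indicators of

$$\Big\{\prod_{b\ \rm used}p(a_{[b]})\ge e^{-rkh_0}\Big\}\qquad\text{and}\qquad\Big\{\prod_{b\in L_i}q(a_{[b]}\mid y_b)\le e^{-kh_1}\Big\},$$

respectively. Every positive power of the shift is ergodic under strong mixing, so the ergodic theorem gives

$$\|\psi-D_i\psi\|_2\to0,\qquad0\le i\le r. \tag{4.8}$$

At most $2^{3r\ell m}e^{rkh_0}$ label sequences satisfy the condition defining $D_0$.

Let $G$ project onto $\mathcal H_{d,\gamma}$ in the variable $u$, leaving the labels alone. Apply Markov's inequality to the sum of the levels, with the squared Haar coefficients of $\psi$ as weights. By (2.2) and (4.2),

$$\|\psi-G\psi\|_2^2\le\frac1{\gamma d}\sum_{i=1}^d\sum_{j\ge0}\|\psi-E_{i,m+j}\psi\|_2^2\le\eta^2. \tag{4.9}$$

*Step 4: The dimension bound.* Set

$$T=D_0D_1\Pi_1D_2\Pi_2\cdots D_r\Pi_r,\qquad S=TG.$$

All factors are orthogonal projections, and their number does not depend on $d$. By (4.6), (4.8) and (4.9), $\|\psi-S\psi\|_2\le\eta+o(1)$.

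For fixed $u$, the operator $T$ is a matrix $T_u(a,a')$ indexed by full label sequences. An entry vanishes unless $a$ and $a'$ agree at the unused sites. Each layer is changed by exactly one factor, so the matrix product has only one intermediate path $a=a^0,a^1,\dots,a^r=a'$. Here $a^i$ agrees with $a'$ on the first $i$ layers and with $a$ elsewhere.

Apply (4.7) to each $\Pi_i$, and use $D_i$ to bound the factors containing the old labels. This gives

$$|T_u(a,a')|^2\le D_0(a)\,e^{rk(2\eta-h_1)}\prod_{i=1}^r\prod_{b\in L_i}q\big(a'_{[b]}\mid y_b(a^{i-1},u)\big).$$

The last product sums to one over the used labels of $a'$: sum over layer $r$ first, then over layer $r-1$, and so on. Consequently

$$\|T_u\|_{\rm HS}^2\le2^{3r\ell m}\exp\{rk(I_\ell+4\eta)\}.$$

Sum over an orthonormal basis of $\mathcal H_{d,\gamma}$, and use (2.3) and $rk\le d/\ell$. We obtain

$$\|S\|_{\rm HS}^2\le\dim\mathcal H_{d,\gamma}\cdot\sup_u\|T_u\|_{\rm HS}^2\le2^{3r\ell m}e^{d(\mathcal I+6\eta)}.$$

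Let $V$ be spanned by the left singular vectors of $S$ whose singular values exceed $\eta$. Then $\dim V\le\eta^{-2}\|S\|_{\rm HS}^2$ and $\operatorname{dist}(S\psi,V)\le\eta$. If $7\eta\le\varepsilon$, both bounds in the lemma hold for large $d$.

Finally, $V$ depends only on $d$ and the list $(\eta,\ell,\gamma,m,\delta,r,q,p,h_0,h_1)$. There are countably many such lists. Enumerate them by $\nu$, and put $V_{\nu,d}=\{0\}$ when $d$ is too small for the construction. □

**Proof of Lemma 3.** Put

$$K=\Big\lfloor\frac{\varepsilon\log N}{2\log9}\Big\rfloor,\qquad\lambda^2=\frac{J_d+1}K,\qquad T_i=3^{-i}N\quad(0\le i\le K).$$

Lemma 1(ii) and $d=O(\log N)$ imply that $\lambda\to0$. Also $T_K\ge N^{3/4}$.

In this proof, densities and norms are taken with respect to $P$, and $g(B)=\int_Bg\,dP$. Define nonrandom finite families recursively by $\mathcal G_0=\{1\}$ and

$$\mathcal B_i=\mathcal A_N\cup\{\{g>g'\}:g,g'\in\mathcal G_i\},\qquad
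\mathcal G_{i+1}=\Big\{\frac{g\,e^{\pm\lambda1_B}}{\int g\,e^{\pm\lambda1_B}\,dP}:\ g\in\mathcal G_i,\ B\in\mathcal B_i\Big\}.$$

Since $\emptyset\in\mathcal B_i$, the families $\mathcal G_i$ increase. Also $|\mathcal G_{i+1}|\le4|\mathcal A_N||\mathcal G_i|^3$, so $\log|\mathcal G_i|\le3^i\log(4|\mathcal A_N|)$. Set

$$\Phi_i=E\max_{g\in\mathcal G_i}\int\log g\,dP_{T_i}.$$

We first bound $\Phi_i$. Consider the indices $t<T_i$ in one residue class modulo $d$, and let $v$ be their number. The corresponding vectors $\mathbf X_t$ do not overlap. By the chain rule, their joint law has relative entropy at most $vJ_d$ with respect to $P^{\otimes v}$. Under $P^{\otimes v}$, the mean of $\max_{g\in\mathcal G_i}\prod_tg(\mathbf X_t)$ is at most $|\mathcal G_i|$. The variational inequality for relative entropy therefore gives

$$E\max_{g\in\mathcal G_i}\sum_t\log g(\mathbf X_t)\le vJ_d+\log|\mathcal G_i|.$$

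Summing over the residue classes, we find for large $N$ and $i\le K$ that

$$\Phi_i\le J_d+d\,9^i\log(4|\mathcal A_N|)/N\le J_d+1 .$$

Since $\Phi_0=0$, there is an $i<K$ with

$$\Phi_{i+1}-\Phi_i\le\lambda^2. \tag{4.10}$$

Divide the indices $0,\dots,T_i-1$ into three consecutive equal parts, with empirical measures $\mu_1,\mu_2,\mu_3$. Let $g$ maximize the empirical log-likelihood over $\mathcal G_i$ on the whole segment, and let $g_r$ do so on part $r$. For $h\in\mathcal G_i$ put

$$\Delta_r(h)=\max_{B\in\mathcal B_i}|\mu_r(B)-h(B)|.$$

Hoeffding's lemma gives $\log\int he^{\pm\lambda1_B}dP\le\pm\lambda h(B)+\lambda^2/8$. Thus, for every sample and every $h\in\mathcal G_i$,

$$\max_{h'\in\mathcal G_{i+1}}\int\log h'\,d\mu_r\ge\int\log h\,d\mu_r+\lambda\Delta_r(h)-\lambda^2/8 .$$

Apply this first with $h=g$ and then with $h=g_r$, average over $r$, and take expectations. In both cases the first term on the right contributes at least $\Phi_i$. By (4.10) and stationarity,

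$$\frac13\sum_{r=1}^3E\Delta_r(g)\le\frac98\lambda,\qquad E\Delta_r(g_r)\le\frac98\lambda\quad(r=1,2,3). \tag{4.11}$$

The set $\{g>g_r\}$ belongs to $\mathcal B_i$, so $\|g-g_r\|_1\le2\Delta_r(g)+2\Delta_r(g_r)$. It follows that

$$E\|\sqrt{g_1}-\sqrt{g_3}\|_2^2\le E\|g_1-g_3\|_1\le12\lambda .$$

The densities $g_1$ and $g_3$ have the same distribution. For large $N$, they depend on observations separated by at least $\sqrt N$. Let $(g_1',\mu_1')$ be an independent copy of $(g_1,\mu_1)$. Inequality (2.4) in $L_2(P)$ gives

$$E\|\sqrt{g_1}-\sqrt{g_1'}\|_2^2=2-2\|E\sqrt{g_1}\|_2^2\le12\lambda+20\alpha(\lfloor\sqrt N\rfloor).$$

Now $E\mu_1'=P$, and $|g_1(A)-g_1'(A)|\le\|\sqrt{g_1}-\sqrt{g_1'}\|_2$ for every $A$. By Jensen's inequality and (4.11),

$$\begin{aligned}E\max_{A\in\mathcal A_N}|\mu_1(A)-P(A)|&\le E\max_{A\in\mathcal A_N}|\mu_1(A)-\mu_1'(A)|\\&\le\tfrac94\lambda+\big(12\lambda+20\alpha(\lfloor\sqrt N\rfloor)\big)^{1/2}.\end{aligned}$$

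The measure $P_N$ is an average of shifted copies of $\mu_1$, so it satisfies the same bound. This proves convergence in the mean.

Suppose next that $\sum\alpha(k)/k<\infty$. Let $N'$ be the smallest power of $3$ that is at least $N^{1-\varepsilon/2}$. Then $\log|\mathcal A_N|\le(N')^{1-\varepsilon/2}$. The bound just proved shows that the maximal deviation on a segment of length $N'$ has mean $o(1)$.

The maximal deviation of $P_N$ is at most the average of $N/N'$ such variables, each lying in $[0,1]$. For large $N$, this average has variance at most $3N'/N+4\alpha(\lfloor\sqrt N\rfloor)$. These bounds are summable over the powers of $3$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence.

Suppose finally that $\beta(k)\to0$, and fix $k$. Let $b_t$ be the total variation distance between the conditional law of $(X_u)_{u>t}$ given $(X_u)_{u\le t-k}$ and its unconditional law. By the ergodic theorem, $N^{-1}\sum_{t<N}b_t\to\beta(k+1)$ almost surely. For each $A$, the variables

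$$1_A(\mathbf X_t)-P(\mathbf X_t\in A\mid X_u,\ u\le t-k)$$

form martingale differences along each residue class modulo $d+k$. By Azuma's inequality, the probability that their average over $t<N$ exceeds $\zeta>0$ in modulus for some $A\in\mathcal A_N$ is at most

$$2(d+k)|\mathcal A_N|\exp\{-\zeta^2\lfloor N/(d+k)\rfloor/2\}.$$

This is summable. The upper limit of the maximal deviation is therefore at most $\beta(k+1)$ almost surely. Let $k\to\infty$. □

**Proof of Theorem 1.** The minimum distance estimate over a finite class of densities satisfies the following deterministic inequality (Devroye and Lugosi, 2001, Chapter 6):

$$\|\hat f_{n,d}-f_d\|_1\le3\min_{g\in\mathcal F_{N,d}}\|g-f_d\|_1+4\max_{A\in\mathcal A_{N,d}}|P_N(A)-P(A)|. \tag{4.12}$$

For a unit vector $v$ we have $\|v^2-f_d\|_1\le2\|v-\sqrt{f_d}\|_2$. Hence the minimum in (4.12) is at most $4\operatorname{dist}(\sqrt{f_d},V)+2/N$.

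Since $n<6N$, it suffices to consider $d\le d^*=\lfloor c\log(6N)\rfloor$. Take any $\varepsilon>0$ with $c(\mathcal I+\varepsilon)<\vartheta$. Let $\nu$ be given by Lemma 2, with its bounds valid for $d\ge d_0$. For large $N$ we have $V_{\nu,d}\subset V$ whenever $d_0\le d\le d^*$. For each of the finitely many $d<d_0$, the step functions in $V$ approximate $\sqrt{f_d}$ as $N\to\infty$. Since $\varepsilon$ can be arbitrarily small, the first term in (4.12) tends to zero uniformly in $d\le d^*$.

Regard the members of all the families $\mathcal A_{N,d}$, $d\le d^*$, as cylinder sets in dimension $d^*$. For large $N$, the logarithm of their total number is at most

$$\log d^*+2N^\vartheta(1+\log N)\log(3N)\le N^{(1+\vartheta)/2}.$$

Lemma 3 controls the second term in (4.12), simultaneously in $d$. The last assertion of the theorem follows from Lemma 1(iii). □

**Proof of Theorem 2.** Taking marginals does not increase $L_1$ distance, so we may assume that $d_n\le\log^2n$ for large $n$.

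*Step 1: Construction.* In case (i), choose $\zeta>0$ with $\limsup d_n/\log n>(1+2\zeta)/R$. In case (ii), take $R=\log2$ and $\zeta=1$. Let $p$ be a positive probability vector on $\{0,\dots,Q-1\}$ with entropy $R$, and put $p_*=\max_yp(y)<1$.

For a sequence $n_j\uparrow\infty$ define

$$k_j=\Big\lceil\frac{(1+\zeta)\log n_j}R\Big\rceil,\qquad v_j=d_{n_j}-k_j+1,\qquad
a_j=\begin{cases}8^{-j}&\text{in case (i)},\\8^{-j}k_j^{-1/2}&\text{in case (ii)}.\end{cases}$$

The hypotheses allow us to choose the $n_j$ so that $2\le k_1<k_2<\cdots$ and

$$v_ja_j^2\ge j. \tag{4.13}$$

Let $\xi=\{\xi_j(w)\}$ assign a sign to each word $w$ of length $k_j$, for every $j$. Take $Y_t$ i.i.d. with law $p$, and put $w_{j,t}=(Y_t,\dots,Y_{t+k_j-1})$. Given $Y$, let the pairs of signs $(S_{j,t},Z_{j,t+k_j-1})$, $j\ge1$, $t\in\mathbb Z$, be independent, with probabilities

$$\tfrac14\big(1+a_j\xi_j(w_{j,t})\,\sigma z\big),\qquad\sigma,z=\pm1.$$

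We call $j$ the *scale* of the pair. Each sign belongs to exactly one pair, and on its own it is fair given $Y$.

Let $U_t$ have binary digits $(1+S_{1,t})/2,\ (1+Z_{1,t})/2,\ (1+S_{2,t})/2,\dots$, and set $X_t=(Y_t+U_t)/Q$. For each $\xi$ this process is stationary. Reading the symbols and signs from $x$, its densities are

$$f_d(x)=\prod_{t=1}^dQp(Y_t)\ \prod_{j:\,k_j\le d}\ \prod_{t=1}^{d-k_j+1}\big(1+a_j\xi_j(w_{j,t})S_{j,t}Z_{j,t+k_j-1}\big). \tag{4.14}$$

We choose the entries of $\xi$ as independent fair signs, and show that almost every choice has all the required properties.

*Step 2: Smoothness and information.* Fix all coordinates except $x_i$. On the interval $[y/Q,(y+1)/Q)$, the density (4.14) has the form

$$c_y\prod_{l\ge1}\big(1+b_{y,l}\,r_l(Qx_i-y)\big),\qquad|b_{y,l}|\le8^{-l/2},$$

where the $r_l$ are the Rademacher functions. The product has mean one. Its supremum and total variation are bounded by an absolute constant, because $\sum_l2^l8^{-l/2}<\infty$. The variation of $f_d$ in $x_i$ is thus at most $\text{const.}\sum_yc_y=\text{const.}\,Q\int f_d\,dx_i$. Integrating over the other coordinates gives Condition 2 with $s=1$.

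Let $B=\{1,\dots,\ell\}$. At scale $j$, at most $2\min(\ell,k_j)$ signs in $B$ have their partner outside $B$. Given $Y_B$ and $X_{\mathbb Z\setminus B}$, these signs are independent of each other and of the pairs inside $B$, and they have means $\pm a_j$. Each has relative entropy at most $a_j^2$ with respect to a fair sign. The law of the pairs inside $B$ depends only on $Y_B$. Hence

$$I_\ell\le H(Y_B)+2\sum_ja_j^2\min(\ell,k_j)=\ell R+o(\ell),$$

and so $\mathcal I\le R$.

*Step 3: Mixing.* Fix a gap $\{1,\dots,g\}$. Call the pair with index $(j,t)$ *crossing* if $t\le0$ and $t+k_j-1>g$. For a finite nonempty set $C$ of crossing pairs, let

$$M_C=E\Big[\prod_{(j,t)\in C}\xi_j(w_{j,t})\ \Big|\ Y_u,\ u\notin\{1,\dots,g\}\Big],$$

where $\xi$ is held fixed. We claim that, for almost every $\xi$,

$$\mu(g):=\sup_C\|M_C\|_2=O(p_*^{g/8}). \tag{4.15}$$

Let $j$ be the largest scale in $C$ and write $k=k_j$, so that $g<k$. Let $Y'$ be obtained from $Y$ by independently resampling the gap, and denote its words by $w'$. Then

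$$\|M_C\|_2^2=E_{Y,Y'}\prod_{(i,t)\in C}\xi_i(w_{i,t})\,\xi_i(w'_{i,t}). \tag{4.16}$$

Hold $\xi_1,\dots,\xi_{j-1}$ fixed and average over $\xi_j$. At most $2k$ words of scale $j$ occur in the product. Select one of them, $w_{j,t}$. The average vanishes unless this word equals one of the others.

The probability that $w_{j,t}=w'_{j,t}$ is at most $p_*^g$. The probability that $w_{j,t}$ equals a word at a given different position, in either $Y$ or $Y'$, is at most $p_*^k$. Indeed, on revealing the sites from left to right, each of the $k$ required equalities prescribes the value of a fresh symbol. Thus (4.16) has mean at most $p_*^g+2kp_*^k$.

Write $p(w)$ for the probability of a word. Changing one sign $\xi_j(w)$ changes (4.16) by at most $4kp(w)$, and the squares of these bounds sum to at most $16k^2p_*^k$. By the bounded differences inequality (McDiarmid, 1989), the probability that (4.16) exceeds its mean by more than $p_*^{k/4}$ is at most

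$$\exp\{-p_*^{-k/2}/(8k^2)\}.$$

There are at most $k2^{k^2}$ choices of $(g,C)$ with largest scale $j$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all these choices,

$$\|M_C\|_2^2\le p_*^g+2kp_*^k+p_*^{k/4}\le\text{const.}\,p_*^{g/4}.$$

The finitely many remaining $j$ affect only finitely many $g$. This proves (4.15).

Now consider the vectors $X_{\{-L,\dots,0\}}$ and $X_{\{g+1,\dots,L\}}$. Integrating (4.14) over the gap shows that their joint density, relative to the product of their laws, is

$$\Lambda=1+\sum_{C\ne\emptyset}a_CM_CS_CZ_C .$$

The sum is over sets of crossing pairs with both ends in $[-L,L]$, and $a_C,S_C,Z_C$ denote the corresponding products. Under the product law, the signs in crossing pairs are fair, mutually independent and independent of $Y$.

Let $F$ and $G$ be square integrable functions of the first and second vector. Put

$$F_C=E[FS_C\mid Y_{-L},\dots,Y_0],\qquad G_C=E[GZ_C\mid Y_{g+1},\dots,Y_L].$$

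The Cauchy–Schwarz and Bessel inequalities give

$$|\operatorname{cov}(F,G)|\le\mu(g)\sum_C\|F_C\|_2\|G_C\|_2\le\mu(g)\|F\|_2\|G\|_2 .$$

Letting $L\to\infty$, we obtain $\alpha(g+1)\le\mu(g)$. In case (ii), orthogonality under the product law also gives

$$\|\Lambda-1\|_2^2\le\mu(g)^2\sum_Ca_C^2\le\mu(g)^2\exp\Big\{\sum_jk_ja_j^2\Big\}\le2\mu(g)^2,$$

so that $\beta(g+1)\le\mu(g)$. By (4.15), the required mixing coefficient decays geometrically in each case.

*Step 4: Failure of the estimator.* Fix $j$, and write $n=n_j$, $k=k_j$, $v=v_j$, $a=a_j$ and $d=d_n$. Let $\mathcal W$ be the set of words of length $k$ that occur in $Y_1,\dots,Y_n$. By (4.14), the likelihood of the sample involves $\xi_j$ only through its values on $\mathcal W$. Given the sample, the signs $\xi_j(w)$, $w\notin\mathcal W$, are therefore still independent and fair.

Let $\Gamma$ be the set of $x\in[0,1)^d$ whose words $w_{j,1},\dots,w_{j,v}$ are distinct and lie outside $\mathcal W$, and whose signs satisfy

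$$\sum_{t=1}^v\xi_j(w_{j,t})S_{j,t}Z_{j,t+k-1}\ge av/2. \tag{4.17}$$

For each fixed $x$, Hoeffding's inequality and (4.13) give

$$P(x\in\Gamma\mid X_1,\dots,X_n)\le e^{-a^2v/8}\le e^{-j/8}.$$

Averaging over $\xi$ and the sample, we obtain

$$E\int_\Gamma\tilde f_n\le e^{-j/8}. \tag{4.18}$$

On the other hand, fix $\xi$ and the sample, and draw $x$ from $f_d$. The terms in (4.17) are then independent signs with mean $a$, so (4.17) fails with probability at most $e^{-j/8}$. Two of the words coincide with probability at most $v^2p_*^k$. With $R'=R/(1+\zeta/2)$, the probability that a given word lies in $\mathcal W$ is at most

$$P\{p(w_{j,1})>e^{-kR'}\}+ne^{-kR'}.$$

The first term decays exponentially in $k$ by Hoeffding's inequality, since $R'<R$. The second is at most a fixed negative power of $n$, by the choice of $k$. As $v\le\log^2n$, it follows that $\int_\Gamma f_d\to1$ as $j\to\infty$, uniformly in $\xi$ and the sample.

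Since $\|\tilde f_n-f_d\|_1\ge2\int_\Gamma(f_d-\tilde f_n)$, (4.18) shows that the nonnegative quantity

$$2-E\big[\|\tilde f_{n_j}-f_{d_{n_j}}\|_1\ \big|\ \xi\big]$$

has mean tending to zero. By Fatou's lemma, its lower limit is zero for almost every $\xi$. Any such $\xi$ that also satisfies (4.15) gives the required process. □
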